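# On Replacing Time-Additive Expected Utility by Consumption Targets in Diversified Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is lost when a firm that can borrow and save evaluates risky income by consumption targets instead of expected utility. Uncertainty is resolved on a finite scenario tree, and financing may involve interest spreads and credit limits. The target-oriented criterion is the exponential Consumption Shortfall Risk (CSR) criterion of Chen, Long and Sim, with a weight attached to each period.

Suppose that one income stream is a sum of $n$ independent projects whose ranges have Euclidean norm $\sigma$, and that a second stream has no larger CSR for all targets, weights and admissible discount factors. We prove that every risk-averse, time-additive expected utility maximizer weakly prefers the second stream once it is supplemented by $O(\sigma\sqrt{\log (n+1)})$ in cash. The constant depends only on the horizon and the discount factors, and the order is best possible. For arbitrary streams, it follows that the cash needed for CSR dominance equals the infimum, over independent background incomes, of the cash needed to persuade all such maximizers.

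For sums of independent projects we also show how to set targets. With a similar supplement, which depends mildly on the smallest scenario probability, every such maximizer can finance at targets governed by one scalar index that does not depend on her utility. The comparison theorem fails without time additivity.

**Keywords:** targets, temporal risk, stochastic dominance, riskiness index

# 1 Introduction

A firm that chooses among operating plans is choosing among risky income streams. Since it can borrow and save, the worth of a stream depends on when its uncertainty is resolved as well as on what it pays (Mossin 1969, Spence and Zeckhauser 1972, Kreps and Porteus 1979). The normative procedure is to specify a utility function for consumption in each period and to optimize the financing policy. These functions are hard to elicit, and the optimal policy generally depends on the state of every project that the firm runs. Exponential utility is the tractable exception, for which Smith (1998) gives a rollback procedure.

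Chen, Long and Sim (2015) propose to specify consumption targets instead. Their Consumption Shortfall Risk (CSR) criterion builds on the satisficing measures of Brown and Sim (2009) and the riskiness index of Aumann and Serrano (2008). They show that financing at target is optimal under unrestricted financing at a common rate, and that in convex problems a CSR-optimal policy maximizes *some* additive expected utility. They also list the weaknesses of the approach. Among them, it departs from utility theory, and no method is available for setting the targets.

This leaves the converse question. Can target-oriented evaluations certify that a stream is better for *every* risk-averse, time-additive utility maximizer, and can targets reproduce what she would achieve?

We answer both parts for diversified firms on finite scenario trees, using the exponential CSR criterion with period weights. Let $\pi_\psi(A,B)$ be the cash that must be added to stream $A$ to make it at least as good as $B$ for all targets, weights and admissible discount factors. Let $\pi_U(A,B)$ be the corresponding amount for all time-additive concave utilities and all credit limits. If $B$ is a sum of $n$ independent projects whose ranges have Euclidean norm at most $\sigma$, then

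$$\pi_\psi(A,B)\ \le\ \pi_U(A,B)\ \le\ \pi_\psi(A,B)+C\sigma\sqrt{\log(n+1)}.$$

The constant $C$ depends only on the horizon and the discount factors. The stream $A$ is arbitrary. The projects of $B$ may differ from one another, and each may have any serial dependence and any pattern of advance information. For projects of bounded size, the two premiums can be of order $n$, while their difference is $O(\sqrt{n\log n})$. We show that this order is attained. The proof is constructive and yields an explicit concave program for setting targets.

Stochastic dominance has been extended from single risks (Rothschild and Stiglitz 1970) to streams that are consumed as they arrive (Levy and Paroush 1974, Dietz and Matei 2016). The results closest to ours show that exponential certainty equivalents decide dominance between many identical copies of two risks, or between two risks in the presence of background noise (Aubrun and Nechita 2009, Mu et al. 2024, Fritz 2024). Whitmeyer (2026) applies this theory to vectors of dated payments. These comparisons concern the distribution of payments, with no arrival of information and no financing decisions. Large-sample orders for one stage of information appear in Mu et al. (2021) and Rubboli et al. (2026), in settings without consumption.

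In our problem the random variables to be compared are chosen by the decision maker. We must therefore construct a nonanticipative plan that meets every financing constraint in every scenario. Our bound also holds at every $n$ and without identical distributions.

Section 2 sets up the model and the criterion. Section 3 proves the comparison theorem, its sharpness and the target-setting result. Section 4 examines the assumptions, and Section 5 concludes.

**Notations:** We write $z^+=\max\{z,0\}$, and $\mathbf 1$ is a vector of ones. For $a>0$, the exponential certainty equivalent of a random variable $\xi$ is $C_a(\xi)=-a\log\mathbb E[e^{-\xi/a}]$. Expectations without a subscript are taken under the reference probability $\mathbb P$. For another probability $\mathbb Q$, we let $D_t(\mathbb Q)$ be its relative entropy with respect to $\mathbb P$ on the period-$t$ information $\mathcal F_t$.

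# 2 Income streams, financing and consumption

Fix a horizon $T$ and a nonempty finite set $\Lambda$ of discount vectors. Each $\lambda\in\Lambda$ has a maturity $T_\lambda\in\{1,\dots,T\}$ and positive entries $\lambda_1,\dots,\lambda_{T_\lambda}$. We abbreviate $\lambda\cdot c=\sum_{t\le T_\lambda}\lambda_tc_t$.

**Definition 1** *A stream $A$ consists of a finite probability space with positive scenario probabilities, a filtration $(\mathcal F_t)_{t=0}^T$ with $\mathcal F_0$ trivial, and an $\mathcal F_{T_\lambda}$-measurable present value $X^A_\lambda$ for each $\lambda\in\Lambda$. A plan is an adapted process $c=(c_1,\dots,c_T)$. Given credit limits $\kappa\in(\mathbb R\cup\{\infty\})^\Lambda$, the plan is $\kappa$-feasible for $A$ if, in every scenario,*

$$\lambda\cdot c\le X^A_\lambda+\kappa_\lambda\qquad\forall\lambda\in\Lambda.\tag{1}$$

The leading case is $X_\lambda=w_1+\lambda\cdot r$, where $w_1$ is initial wealth and $r$ is an adapted cash flow. A single vector $\lambda$ of maturity $T$ describes unrestricted financing at a common rate.

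To include saving and borrowing rates $0\le\beta^S_t\le\beta^B_t$ as in Chen et al. (2015), let wealth follow

$$w_{t+1}=\min\{(1+\beta_t^S)w_t,\ (1+\beta_t^B)w_t\}+r_t-c_t .$$

Each choice of rates $\beta_t\in\{\beta^S_t,\beta^B_t\}$ for $t\le m$ gives a vector of maturity $m$ with $\lambda_t=\prod_{s\le t}(1+\beta_s)^{-1}$. Both branches are increasing in $w_t$, so $w_{m+1}$ is the minimum of $(X_\lambda-\lambda\cdot c)/\lambda_m$ over these vectors. Debt limits and final repayment therefore take the form (1).

We write $A+g$ for the stream with $g$ more initial cash, so that every $X^A_\lambda$ rises by $g$. The independent sum $A\oplus B$ is defined on the product space with the product filtration, and its present values are $X^A_\lambda+X^B_\lambda$.

**Definition 2** *An owner is specified by credit limits $\kappa$ and concave nondecreasing functions $u_t:\mathbb R\to[-\infty,\infty)$. Her value $U(A)$ is the supremum of $\sum_t\mathbb E[u_t(c_t)]$ over the $\kappa$-feasible plans for $A$. The utility premium is*

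$$\pi_U(A,B)=\inf\{g: U(A+g)\ge U(B)\text{ for every owner}\}.$$

The value $-\infty$ accommodates consumption floors. Since $\kappa_\lambda$ may be infinite, an owner may be subject to any subset of the constraints (1).

A finitely valued random variable $\xi$ *dominates* $\xi'$ if $\mathbb E(z-\xi)^+\le\mathbb E(z-\xi')^+$ for all $z$. In that case $\mathbb E u(\xi)\ge\mathbb E u(\xi')$ for every $u$ as above. Indeed, $\min\xi\ge\min\xi'$, and on a finite set where $u$ is finite, $u$ is a constant minus a nonnegative combination of functions $(z-\cdot)^+$. One plan dominates another if it does so in every period.

## The weighted CSR criterion

**Definition 3** *For $\lambda\in\Lambda$, targets $\tau\in\mathbb R^{T_\lambda}$ and weights $\gamma\in(0,\infty)^{T_\lambda}$, the least weighted CSR of $A$ is*

$$\psi_{\lambda,\tau,\gamma}(A)=\inf\Big\{\gamma\cdot a:\ a>0,\ \ \lambda\cdot c\le X^A_\lambda,\ \ \mathbb E\big[e^{-\lambda_t(c_t-\tau_t)/a_t}\big]\le1\ \ \forall t\le T_\lambda\Big\},$$

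*where the infimum is over $a$ and plans $c$, and $\inf\emptyset=\infty$. The CSR premium is*

$$\pi_\psi(A,B)=\inf\{g:\psi_{\lambda,\tau,\gamma}(A+g)\le\psi_{\lambda,\tau,\gamma}(B)\text{ for all }\lambda,\tau,\gamma\}.$$

For $\gamma=\mathbf 1$, this is the utility based criterion of Chen et al. (2015) with $u(z)=1-e^{-z}$, optimized under unrestricted financing at the discount factors $\lambda$. General weights give up their axiom of order invariance.

We compute the criterion by the rollback of Smith (1998). Fix $\lambda$, and write $m=T_\lambda$ and $X=X^A_\lambda$. For $a\in(0,\infty)^m$, let $R_t=a_t+\dots+a_m$ and

$$V_m=X,\qquad V_{t-1}=-R_t\log\mathbb E\big[e^{-V_t/R_t}\mid\mathcal F_{t-1}\big],\qquad S^A_\lambda(a)=V_0.\tag{2}$$

Every $V_t$ lies between $\min X$ and $\max X$, and the rollback of an independent sum is the sum of the rollbacks. The process $L_t=\prod_{j\le t}e^{(V_{j-1}-V_j)/R_j}$ is a positive martingale with mean one. Exchanging the order of summation gives

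$$X=S^A_\lambda(a)-\sum_{t\le m}a_t\log L_t.\tag{3}$$

The next lemma records Smith's valuation and its standard entropy dual.

**Lemma 1** *(a) $S^A_\lambda(a)=\min_{\mathbb Q}\{\mathbb E_{\mathbb Q}X+\sum_ta_tD_t(\mathbb Q)\}$, and the minimum is attained at $\mathbb Q^a=L_m\mathbb P$. Hence $S^A_\lambda$ is concave and nondecreasing, with partial derivatives $D_t(\mathbb Q^a)$.*

*(b) Given $y\in\mathbb R^m$, there is a plan with $\lambda\cdot c\le X$ and $C_{a_t}(\lambda_tc_t)\ge y_t$ for all $t\le m$ if and only if $\sum_ty_t\le S^A_\lambda(a)$.*

**Proof:** By (3), the objective in (a) exceeds $S^A_\lambda(a)$ by $\sum_ta_t(D_t(\mathbb Q)-\mathbb E_{\mathbb Q}\log L_t)$. The term in parentheses is the relative entropy of $\mathbb Q$ with respect to $\mathbb Q^a$ on $\mathcal F_t$. It is nonnegative and vanishes at $\mathbb Q^a$. The function $S^A_\lambda$ is smooth by (2), so its gradient is that of the affine majorant touching it at $a$.

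For (b), Jensen's inequality gives $C_{a_t}(\lambda_tc_t)\le\mathbb E_{\mathbb Q^a}[\lambda_tc_t]+a_tD_t(\mathbb Q^a)$. Summing over $t$ proves necessity. For sufficiency, take $\lambda_tc_t=y_t-a_t\log L_t$ and use (3). ■

**Proposition 1** *For all streams $A$ and $B$,*

$$\pi_\psi(A,B)=\sup_{\lambda\in\Lambda,\ a>0}\big\{S^B_\lambda(a)-S^A_\lambda(a)\big\}\le\pi_U(A,B).$$

**Proof:** Lemma 1(b) gives $\psi_{\lambda,\tau,\gamma}(A)=\inf\{\gamma\cdot a:S^A_\lambda(a)\ge\lambda\cdot\tau\}$. Thus, if $S^A_\lambda+g\ge S^B_\lambda$ for every $\lambda$, then $A+g$ never has a larger weighted CSR than $B$.

Suppose instead that $S^A_\lambda(a)+g<S^B_\lambda(a)$ for some $\lambda$ and $a$. Choose $\tau$ with $\lambda\cdot\tau=S^B_\lambda(a)$. The set $\mathcal G=\{a'>0:S^A_\lambda(a')+g\ge\lambda\cdot\tau\}$ is convex and upward closed, and $a$ lies outside its closure. By separation there is $\gamma\ge0$ with $\gamma\cdot a<\inf_{a'\in\mathcal G}\gamma\cdot a'$; this is trivial if $\mathcal G$ is empty. Adding a small positive multiple of $\mathbf 1$ to $\gamma$ preserves the inequality. Then $\psi_{\lambda,\tau,\gamma}(B)<\psi_{\lambda,\tau,\gamma}(A+g)$, which proves the equality.

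For the inequality, consider the owner with $\kappa_\lambda=0$ and all other limits infinite. Let $u_t(z)=-a_te^{-\lambda_tz/a_t}$ for $t\le T_\lambda$, and $u_t=0$ afterwards. By Lemma 1(b), her value is $-R_1\exp(-S^A_\lambda(a)/R_1)$, which is strictly increasing in $S^A_\lambda(a)$. ■

# 3 From consumption targets to expected utility

**Definition 4** *For $\sigma>0$, a stream $B$ is $(n,\sigma)$-diversified if $B=B_1\oplus\dots\oplus B_n$, every present value of $B_i$ has range at most $\sigma_i$, and $\sum_i\sigma_i^2\le\sigma^2$.*

By the Cauchy–Schwarz inequality, each $X^B_\lambda$ then has range at most $\sigma\sqrt n$. Let $\lambda_{\min}$ be the smallest entry of any vector in $\Lambda$, and let $\ell=\max_\lambda\sum_t\lambda_t$. For an integer $J\ge0$, put

$$N=\lceil\sqrt n/\lambda_{\min}\rceil,\qquad x_J=1+\log\big(nN|\Lambda|(J+1)^T\big),\qquad E_J=\big(5T\sqrt{x_J}+2\ell+1\big)\sigma.\tag{4}$$

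## Target schedules and a stress index

The *target frontier* of a stream $A$ is

$$h^A_\lambda(d)=\sup_{a>0}\{S^A_\lambda(a)-a\cdot d\},\qquad d\in[0,\infty)^{T_\lambda}.$$

Letting $a\to0$ shows that $h^A_\lambda\ge\min X^A_\lambda$.

The frontier has a direct meaning. If $\lambda\cdot\tau<h^A_\lambda(d)$, then for a suitable $a$ the plan $\lambda_tc_t=\lambda_t\tau_t+a_t(d_t-\log L_t)$ satisfies $\lambda\cdot c\le X^A_\lambda$. By Markov's inequality, it misses the period-$t$ target with probability at most $e^{-d_t}$.

The next lemma supplies a converse for diversified streams. Dual variables of this kind, whose conditional expectations are bounded period by period, are familiar from Pflug and Ruszczyński (2005).

**Lemma 2** *Let $B$ be $(n,\sigma)$-diversified, $\lambda\in\Lambda$, $d\in[0,\infty)^{T_\lambda}$ and $x\ge\max\{1,\log n\}$. There is a random variable $Z\ge0$ with $\mathbb EZ=1$ and $\mathbb E[Z\mid\mathcal F_t]\le e^{d_t}$ for all $t\le T_\lambda$, such that*

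$$\mathbb E[ZX^B_\lambda]\le h^B_\lambda(d+x\mathbf 1)+5T\sigma\sqrt x .$$

**Proof:** See Appendix. ■

We use this to summarize any feasible plan by deterministic target schedules.

**Lemma 3** *Let $c'$ be $\kappa$-feasible for an $(n,\sigma)$-diversified stream $B$. There are continuous nonincreasing functions $\theta_t:[0,\infty)\to\mathbb R$, each with total decrease at most $N\sigma$, that have the following properties.*

*(a) For all $\lambda\in\Lambda$, $d\ge0$ and $x\ge\max\{1,\log n\}$,*

$$\sum_{t\le T_\lambda}\lambda_t\theta_t(d_t)\le\kappa_\lambda+h^B_\lambda(d+x\mathbf 1)+(5T\sqrt x+\ell)\sigma .$$

*(b) If $Y\ge0$ is finitely valued and $\mathbb E[e^Y1_{\{Y>0\}}]\le1/N$, then $\theta_t(Y)$ dominates $c'_t$.*

**Proof:** Let $\mu_t=\mathbb Ec'_t$ and

$$q_t(y)=\min\{\mathbb E[Zc'_t]:0\le Z\le e^y,\ \mathbb EZ=1\}.$$

The minimum places the largest allowed weight on the lowest outcomes, so $q_t(y)$ is the average of the quantile function of $c'_t$ over $(0,e^{-y})$. It is continuous and nonincreasing, and $q_t(0)=\mu_t$. Define

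$$\theta_t(y)=\sigma+\max\{q_t(y),\ \mu_t-N\sigma\}.$$

(a) Suppose first that $q_t(d_t)\ge\mu_t-N\sigma$ for all $t\le T_\lambda$. Take $Z$ from Lemma 2. Since $c'$ is adapted,

$$q_t(d_t)\le\mathbb E\big[\mathbb E[Z\mid\mathcal F_t]\,c'_t\big]=\mathbb E[Zc'_t].$$

By (1), $\sum_t\lambda_tq_t(d_t)\le\kappa_\lambda+\mathbb E[ZX^B_\lambda]$, and the claim follows.

Otherwise, some $\theta_t(d_t)$ with $t\le T_\lambda$ equals $\mu_t+\sigma-N\sigma$. We have $\lambda_tN\ge\sqrt n$, and every $\theta_j$ is at most $\mu_j+\sigma$. Therefore

$$\sum_j\lambda_j\theta_j(d_j)\le\kappa_\lambda+\mathbb EX^B_\lambda-\sigma\sqrt n+\ell\sigma\le\kappa_\lambda+\min X^B_\lambda+\ell\sigma ,$$

and the claim follows from $h^B_\lambda\ge\min X^B_\lambda$.

(b) Let $z\le\mu_t+\sigma$. Then $(z-\theta_t(0))^+=0$. For $y>0$, the minimizer defining $q_t(y)$ gives

$$(z-\theta_t(y))^+\le(z-q_t(y))^+\le e^y\,\mathbb E(z-c'_t)^+ .$$

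Averaging over $Y$ gives $\mathbb E(z-\theta_t(Y))^+\le\mathbb E(z-c'_t)^+$.

Now let $z>\mu_t+\sigma$, so that $\theta_t(Y)<z$ always. Since $\mathbb E\theta_t(Y)\ge\mu_t+\sigma-N\sigma\,\mathbb P(Y>0)\ge\mu_t$, we obtain $\mathbb E(z-\theta_t(Y))^+\le z-\mu_t\le\mathbb E(z-c'_t)^+$. ■

It remains to decide, without knowing the future, which point of each schedule to use. The following construction requires no independence.

**Lemma 4** *Let $A$ be any stream, with smallest scenario probability $p$. For each $t$, fix levels $0=d_{t,0}\le\dots\le d_{t,J}$ with $d_{t,J}\ge\log(1/p)$, and write $d(k)=(d_{t,k_t})_{t\le T_\lambda}$. There is an adapted process $K$ with values in $\{0,\dots,J\}$ such that*

$$\mathbb P(K_t>j)\le\frac{e^{-d_{t,j}-1}}{N(J+1)}\qquad\forall t,\ j,\tag{5}$$

*and, in every scenario,*

$$X^A_\lambda\ge h^A_\lambda\big(d(K)+x_J\mathbf 1\big)-\sigma\qquad\forall\lambda\in\Lambda.\tag{6}$$

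**Proof:** For each $\lambda$ and each $k\in\{0,\dots,J\}^{T_\lambda}$, choose $a^{\lambda,k}>0$ that attains the supremum defining $h^A_\lambda(d(k)+x_J\mathbf 1)$ to within $\sigma$. Let $L^{\lambda,k}$ be its martingale in (3).

Call level $j$ *clear* in period $t$ if

$$\log L^{\lambda,k}_t\le d_{t,j}+x_J\quad\text{for all }(\lambda,k)\text{ with }T_\lambda\ge t\text{ and }k_t=j .$$

This event belongs to $\mathcal F_t$. Level $J$ is always clear, because a nonnegative random variable with mean one is at most $1/p$. Let $K_t$ be the smallest clear level.

If $K_t>j$, then level $j$ is not clear. By Markov's inequality and a union bound, this has probability at most $|\Lambda|(J+1)^{T-1}e^{-d_{t,j}-x_J}$. The definition of $x_J$ gives (5).

For (6), fix a scenario and a vector $\lambda$, and let $k$ be the realized value of $(K_t)_{t\le T_\lambda}$. Level $k_t$ is clear in each period $t\le T_\lambda$. Hence (3) gives

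$$X^A_\lambda\ge S^A_\lambda(a^{\lambda,k})-a^{\lambda,k}\cdot(d(k)+x_J\mathbf 1)\ge h^A_\lambda(d(k)+x_J\mathbf 1)-\sigma.\qquad■$$

We call $K$ the *stress index*. In period $t$ it monitors one exponential plan for every combination of past and future levels. This is why the levels selected in different periods are jointly affordable.

## Comparing income streams

**Theorem 1** *Let $A$ be any stream and let $B$ be $(n,\sigma)$-diversified. For all credit limits $\kappa$, every $\kappa$-feasible plan for $B$ is dominated by a $\kappa$-feasible plan for $A+\pi_\psi(A,B)+E_N$. Consequently,*

$$\pi_\psi(A,B)\le\pi_U(A,B)\le\pi_\psi(A,B)+E_N,$$

*where $E_N\le C\sigma\sqrt{\log(n+1)}$ and $C$ depends only on $T$ and $\Lambda$.*

**Proof:** The premium $\pi_\psi(A,B)$ is finite because rollbacks are bounded. Replace $A$ by $A+\pi_\psi(A,B)$. Proposition 1 then gives $S^A_\lambda\ge S^B_\lambda$, and so $h^A_\lambda\ge h^B_\lambda$, for every $\lambda$.

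Let $c'$ be $\kappa$-feasible for $B$, and take the schedules $\theta_t$ from Lemma 3. Let $p$ be the smallest scenario probability of $A$. Each $\theta_t$ is continuous and decreases by at most $N\sigma$. We can therefore choose levels $0=d_{t,0}\le\dots\le d_{t,N}=\log(1/p)$ with

$$\theta_t(d_{t,j-1})\le\theta_t(d_{t,j})+\sigma,\qquad j=1,\dots,N.\tag{7}$$

Apply Lemma 4 to $A$ with $J=N$. Put $Y_t=d_{t,K_t-1}$ if $K_t\ge1$, and $Y_t=0$ otherwise. The process $c_t=\theta_t(Y_t)$ is adapted.

By (5),

$$\mathbb E\big[e^{Y_t}1_{\{Y_t>0\}}\big]\le\sum_{j=0}^{N-1}e^{d_{t,j}}\,\mathbb P(K_t>j)\le\frac1N,$$

so $c$ dominates $c'$ by Lemma 3(b). For every $\lambda$ and in every scenario,

$$\begin{aligned}\lambda\cdot c&\le\sum_{t\le T_\lambda}\lambda_t\theta_t(d_{t,K_t})+\ell\sigma\\&\le\kappa_\lambda+h^B_\lambda(d(K)+x_N\mathbf 1)+(5T\sqrt{x_N}+2\ell)\sigma\\&\le\kappa_\lambda+X^A_\lambda+E_N.\end{aligned}$$

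The first inequality follows from (7), the second from Lemma 3(a), and the third from $h^B_\lambda\le h^A_\lambda$ and (6). Thus $c$ is $\kappa$-feasible for $A+E_N$.

This proves the upper bound on $\pi_U$. The lower bound is Proposition 1, and the estimate of $E_N$ follows from (4). ■

The logarithm enters the proof through crude probability bounds, but it cannot be removed.

**Theorem 2** *Let $T=2$ and $\Lambda=\{(1,1)\}$. For all sufficiently large $n$, there are a stream $A$ and an $(n,3\sqrt n)$-diversified stream $B$ with identically distributed projects such that*

$$\pi_U(A,B)-\pi_\psi(A,B)\ge\tfrac17\sqrt{n\log n}.$$

**Proof:** See Appendix. ■

Theorem 1 also gives the CSR premium an exact meaning in utility theory for streams that are not diversified.

**Corollary 1** *For all streams $A$ and $B$,*

$$\pi_\psi(A,B)=\lim_{n\to\infty}\frac1n\pi_U(A^{\oplus n},B^{\oplus n})=\inf_G\pi_U(A\oplus G,B\oplus G),$$

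*where $G$ ranges over all streams.*

**Proof:** Rollbacks are additive, so Proposition 1 gives $\pi_\psi(A^{\oplus n},B^{\oplus n})=n\pi_\psi(A,B)$. For $B^{\oplus n}$ we have $E_N=O(\sqrt{n\log n})$, which proves the first equality. Additivity also gives $\pi_\psi(A,B)=\pi_\psi(A\oplus G,B\oplus G)\le\pi_U(A\oplus G,B\oplus G)$.

For the reverse inequality we use the catalyst construction of Duan et al. (2005). Fix $g>\pi_\psi(A,B)$, and choose $n\ge2$ with $ng\ge n\pi_\psi(A,B)+E_N$. Put $H_k=(A+g)^{\oplus k}\oplus B^{\oplus(n-k)}$. Let $G$ draw $k$ uniformly from $\{0,\dots,n-1\}$, reveal it in period 1, and run $(A+g)^{\oplus k}\oplus B^{\oplus(n-1-k)}$.

Then $B\oplus G$ is a uniform lottery over $H_0,\dots,H_{n-1}$, while $(A\oplus G)+g$ is a uniform lottery over $H_1,\dots,H_n$. Given a feasible plan for the first lottery, keep its components on $H_1,\dots,H_{n-1}$. Replace its component on $H_0$ by a dominating feasible plan for $H_n$, which exists by Theorem 1. The resulting plan is feasible for the second lottery and dominates the original. Hence $\pi_U(A\oplus G,B\oplus G)\le g$. ■

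**Remark:** Proposition 1 gives $\pi_\psi(\bigoplus_iA_i,\bigoplus_iB_i)\le\sum_i\pi_\psi(A_i,B_i)$. Independent divisions can therefore screen their own alternatives by weighted CSR, and the error in Theorem 1 is paid only once for the whole firm.

## Setting the targets

In Theorem 1 the levels were fitted to a given plan. Equally spaced levels produce an index that serves all owners.

Let $B$ be $(n,\sigma)$-diversified with smallest scenario probability $p$, and let $J=\lceil\log(1/p)\rceil$. Define probabilities

$$\nu_j=\frac{e^{-j}}{N(J+1)}\quad(1\le j\le J),\qquad\nu_0=1-\sum_{j=1}^J\nu_j .$$

For an owner $(u,\kappa)$, consider the deterministic concave program

$$\begin{aligned}\sup_\tau\quad&\sum_{t=1}^T\sum_{j=0}^J\nu_j\,u_t(\tau_{t,j})\\ \text{s.t.}\quad&\sum_{t\le T_\lambda}\lambda_t\tau_{t,k_t}\le\kappa_\lambda+h^B_\lambda(k+x_J\mathbf 1)+E_J-\sigma&&\forall\lambda\in\Lambda,\ k\in\{0,\dots,J\}^{T_\lambda},\\&\tau_{t,0}\ge\tau_{t,1}\ge\dots\ge\tau_{t,J}&&\forall t.\end{aligned}\tag{8}$$

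**Theorem 3** *For $B$ and $J$ as above, there is an adapted index $K$ with values in $\{0,\dots,J\}$, common to all owners, with the following properties.*

*(a) For every owner, the value of (8) is at least $U(B)$.*

*(b) If $\tau$ is feasible in (8), the financing-at-target plan $c_t=\tau_{t,K_t}$ is $\kappa$-feasible for $B+E_J$. Its expected utility is at least the objective value of $\tau$.*

*Moreover, $E_J\le C\sigma\sqrt{\log(n+1+\log(1/p))}$, where $C$ depends only on $T$ and $\Lambda$.*

**Proof:** Take $K$ from Lemma 4, applied to $B$ with $d_{t,j}=j$. Its construction involves neither $u$ nor $\kappa$.

(a) Given a $\kappa$-feasible plan $c'$, set $\tau_{t,j}=\theta_t(j)$ with $\theta_t$ from Lemma 3. This is feasible in (8) by Lemma 3(a). Since $\sum_{j\ge1}\nu_je^j\le1/N$, Lemma 3(b) applies to a variable with law $\nu$. The objective value is therefore at least $\sum_t\mathbb Eu_t(c'_t)$.

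(b) Feasibility follows from (6) and the first constraint of (8). By (5), $\mathbb P(K_t\ge j)\le\nu_j$ for $j\ge1$, so $K_t$ is stochastically smaller than $\nu$. As $u_t(\tau_{t,j})$ is nonincreasing in $j$, we get $\mathbb Eu_t(\tau_{t,K_t})\ge\sum_j\nu_ju_t(\tau_{t,j})$.

The bound on $E_J$ follows from (4). ■

**Remark:** If $p_i$ is the smallest scenario probability of project $i$, then $J\le1+\sum_i\log(1/p_i)$. Program (8) has $T(J+1)$ variables and at most $|\Lambda|(J+1)^T$ budget constraints. Each frontier value is a concave maximization in at most $T$ variables, whose objective is evaluated one project at a time. The product tree, which can be exponentially large in $n$, is never needed.

# 4 Limitations and discussions

## Size of the error

The error in Theorem 1 exceeds the standard deviation of the firm's present value. The theorem is informative when risk premiums are larger than this. For example, an exponential owner with fixed risk tolerances has a risk premium proportional to $n$ for $n$ copies of a risky project. The theorem says little about owners who care only about ordinary fluctuations.

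The stream $A$ in Theorem 2 is not a sum of small projects. We have not determined the best order when both streams are.

## Need for period weights

With $\gamma=\mathbf 1$, the financing-at-target theorem of Chen et al. (2015) makes the least CSR a function of the law of the present value alone. It therefore cannot detect timing.

Let $T=2$ and $\Lambda=\{(1,1)\}$. Let both $A$ and $B$ pay a fair $\pm1$, revealed in period 2 for $A$ and in period 1 for $B$. The unweighted criterion is indifferent between $A^{\oplus n}$ and $B^{\oplus n}$. Yet letting $a_1\to\infty$ and $a_2\to0$ in Proposition 1 gives $\pi_U(A^{\oplus n},B^{\oplus n})\ge n$.

## Need for time additivity

Chen et al. (2015) observe that financing makes a time-separable criterion sensitive to correlation across periods. One might hope that Theorem 1 then covers utilities that are directly averse to such correlation, in the sense of Richard (1975). It does not.

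**Proposition 2** *Let $T=2$ and $\Lambda=\{(1,1)\}$. There are streams with $\pi_\psi(A,B)\le0$ and a constant $\eta>0$ with the following property. A decision maker with $\kappa=0$ and the increasing, concave, correlation-averse utility*

$$v(c_1,c_2)=-2^{-c_2}-6^{-c_1}3^{-c_2}$$

*weakly prefers $A^{\oplus n}+g$ to $B^{\oplus n}$ only if $g\ge\eta n$.*

**Proof:** In both streams, $X$ is uniform on $\{0,1,2,3\}$ and a binary signal arrives in period 1. In $A$ the signal is low if $X=1$, high if $X=3$, and a fair coin otherwise. In $B$ it is low if $X=2$, high if $X=3$, and a fair coin otherwise.

For $z\in(0,1)$, let $M(z)=\mathbb E[z^X\mid\mathcal F_1]$ and $\bar M(z)=\mathbb Ez^X$. Then $M(z)=\bar M(z)(1\pm f(z))$ with equal probabilities, where the sign is plus for the low signal and

$$f_A(z)=\frac{z(1-z)}{1+z^2},\qquad f_B(z)=\frac z{1+z}\,f_A(z).$$

With $z=e^{-1/R_2}$, the rollback satisfies $e^{-S/R_1}=\mathbb E[M(z)^{R_2/R_1}]$. Since $R_2<R_1$, this expression decreases in $f$ by concavity. Thus $S^A\ge S^B$ and $\pi_\psi(A,B)\le0$.

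Under $v$ it is optimal to take $c_2=X-c_1$. The conditional expected utility is then $-2^{c_1}M(1/2)-2^{-c_1}M(1/3)$, with maximum $-2\sqrt{M(1/2)M(1/3)}$. For $n$ copies and extra cash $g$, independence gives the value

$$-2\cdot6^{-g/2}\Big(\mathbb E\sqrt{M(1/2)M(1/3)}\Big)^n .$$

We have $f_A(1/2)=f_A(1/3)=1/5$, whereas $f_B(1/2)=1/15$ and $f_B(1/3)=1/20$. The Cauchy–Schwarz inequality

$$\mathbb E\sqrt{M(1/2)M(1/3)}\le\sqrt{\bar M(1/2)\bar M(1/3)}$$

is therefore an equality for $A$ and strict for $B$. If $\rho<1$ is the ratio of its two sides for $B$, the claim holds with $\eta=2\log(1/\rho)/\log6$. ■

## Independence and operational decisions

A common shock to the projects of $B$ must be treated as one large project, and it enters $\sigma$ at its full size. The stream $A$ may come from any operational policy. The stream $B$ must come from a policy that keeps the projects independent, so we do not cover a benchmark policy that coordinates all projects through the firm's wealth.

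# 5 Conclusions

On a finite scenario tree, weighted exponential CSR determines whether a stream is preferred to a diversified one by all risk-averse, time-additive owners, up to a cash error of the sharp order $\sigma\sqrt{\log n}$. With a comparable allowance, each such owner of a diversified firm can follow targets indexed by a single measure of stress. The CSR criterion thus has a basis in expected utility even though it is not itself an expected utility. That basis requires period weights, and it does not extend to utilities that interact across periods.

# Appendix

We use two inequalities of Hoeffding (1963).

- If $\xi$ has range at most $b$, then $\mathbb E\xi-b^2/(8R)\le C_R(\xi)\le\mathbb E\xi$. The same holds conditionally.
- If $\xi_1,\dots,\xi_n$ are independent with ranges at most $b_i$, then their sum exceeds its mean by more than $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/\sum_ib_i^2)$.

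## Proof of Lemma 2

We change measure as in the lower bound of Cramér's theorem (see Dembo and Zeitouni 1998). A logarithmic barrier selects a measure that leaves room for fluctuations in all periods at once.

Write $m=T_\lambda$, $X=X^B_\lambda$ and $\varepsilon=\sigma\sqrt x$. Let $s$ be the last period with $d_s\le1$, and let $s=0$ if there is none.

*Choice of the measure.* For $a=(a_{s+1},\dots,a_m)>0$, run (2) with $R_t=a_t+\dots+a_m$ for $t>s$. For $t\le s$ take $R_t=\infty$, meaning $V_{t-1}=\mathbb E[V_t\mid\mathcal F_{t-1}]$. Denote the result by $\bar S(a)=\mathbb EV_s$.

Let $L_t=\prod_{s<j\le t}e^{(V_{j-1}-V_j)/R_j}$ and $\mathbb Q^a=L_m\mathbb P$. Then $\mathbb Q^a$ agrees with $\mathbb P$ on $\mathcal F_s$, and $X=V_s-\sum_{t>s}a_t\log L_t$. The proof of Lemma 1(a), restricted to probabilities that agree with $\mathbb P$ on $\mathcal F_s$, gives

$$\bar S(a)=\mathbb E_{\mathbb Q^a}X+\sum_{t>s}a_tD_t(\mathbb Q^a),\qquad\frac{\partial\bar S}{\partial a_t}=D_t(\mathbb Q^a).$$

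Choose $a$ to maximize

$$\bar S(a)-\sum_{t>s}a_t(d_t-1)+\varepsilon\sum_{t>s}\log a_t .$$

A maximizer exists in the open orthant, because $\bar S$ is bounded and $d_t>1$ for $t>s$. Write $\mathbb Q=\mathbb Q^a$. If $s=m$, there are no variables, $\mathbb Q=\mathbb P$, and all sums over $t>s$ are empty.

The first-order conditions are

$$D_t(\mathbb Q)+\varepsilon/a_t=d_t-1,\qquad t>s.\tag{9}$$

Consequently,

$$\mathbb E_{\mathbb Q}X\le\bar S(a)-\sum_{t>s}a_t(d_t-1)+m\sigma\sqrt x.\tag{10}$$

*Truncation of the density.* The rollback separates over projects, with $V_t=\sum_iV^i_t$ and $L_t=\prod_iL^i_t$. The projects are therefore independent under $\mathbb Q$, and $V^i_t$ has range at most $\sigma_i$. For $t>s$, summation by parts gives

$$\log L^i_t=\frac{V^i_s}{R_{s+1}}+\sum_{j=s+1}^{t-1}\Big(\frac1{R_{j+1}}-\frac1{R_j}\Big)V^i_j-\frac{V^i_t}{R_t}.$$

Since $R_j$ decreases in $j$, the absolute values of the coefficients sum to $2/R_t\le2/a_t$. Thus $a_t\log L^i_t$ has range at most $2\sigma_i$. We also have $\mathbb E_{\mathbb Q}\log L_t=D_t(\mathbb Q)$. By (9) and Hoeffding's inequality,

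$$\mathbb Q(\log L_t>d_t-1)\le e^{-\varepsilon^2/(2\sigma^2)}=e^{-x/2}\le n^{-1/2}.$$

Let $\Gamma$ be the event that $L_t\le e^{d_t-1}$ for all $s<t\le m$, so that $\mathbb Q(\Gamma^c)\le m/\sqrt n$. Define

$$Z=L_m1_\Gamma+\mathbb E[L_m1_{\Gamma^c}\mid\mathcal F_s].$$

For $0\le t\le s$ we have $\mathbb E[Z\mid\mathcal F_t]=1$. For $t>s$,

$$\mathbb E[Z\mid\mathcal F_t]\le L_t1_{\{L_t\le e^{d_t-1}\}}+1\le2e^{d_t-1}\le e^{d_t}.$$

The probabilities $Z\mathbb P$ and $\mathbb Q$ share the component $\mathbb Q(\,\cdot\cap\Gamma)$, and $X$ has range at most $\sigma\sqrt n$. Hence

$$\mathbb E[ZX]\le\mathbb E_{\mathbb Q}X+\sigma\sqrt n\,\mathbb Q(\Gamma^c)\le\mathbb E_{\mathbb Q}X+m\sigma.\tag{11}$$

*Comparison with the frontier.* Put $M=\sigma/\sqrt x$. Define $\hat a\in(0,\infty)^m$ by $\hat a_t=\min\{a_t,M\}$ for $t>s$, by $\hat a_s=M$ if $s\ge1$, and by $\hat a_t=\delta>0$ for $t<s$. Let $\hat R_t$ be its tail sums. In each period, either $\hat R_t=R_t$ or $\hat R_t\ge M$.

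In the second case, one rollback step applied to $V^i_t$ with tolerance $\hat R_t$ gives at least $\mathbb E[V^i_t\mid\mathcal F_{t-1}]-\sigma_i^2/(8M)$. This is at least $V^i_{t-1}-\sigma_i^2/(8M)$. Rollback steps are monotone and commute with adding constants, so these errors add over periods and projects:

$$S^B_\lambda(\hat a)\ge\bar S(a)-\frac{m\sigma^2}{8M}.$$

For $t>s$ we have $\hat a_t(d_t+x)\le a_t(d_t-1)+M(1+x)$. If $s\ge1$, we also have $\hat a_s(d_s+x)\le M(1+x)$. Letting $\delta\downarrow0$ and using $x\ge1$,

$$h^B_\lambda(d+x\mathbf 1)\ge\bar S(a)-\sum_{t>s}a_t(d_t-1)-\Big(2+\frac18\Big)m\sigma\sqrt x.\tag{12}$$

Inequalities (10), (11) and (12) give $\mathbb E[ZX]\le h^B_\lambda(d+x\mathbf 1)+5T\sigma\sqrt x$. ■

## Proof of Theorem 2

The construction uses losses on many separated scales of rarity. An exponential evaluation is sensitive to at most two of these scales, whereas a general utility can be sensitive to all of them. Throughout, $n$ is sufficiently large.

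*The streams.* Put $\Delta=\sqrt{n\log n}$, $b=\Delta/6$ and $M=\lfloor n^{1/4}\rfloor$. Let $p_l=\exp(-(2n)^l)$ for $1\le l\le M+2$, and let $p_0=1-\sum_{l\ge1}p_l$.

Project $i$ of $B$ pays a fair sign $\xi_i\in\{-1,1\}$ in period 1. In period 2 it pays $-\Delta\zeta_i/n$, where $\mathbb P(\zeta_i=l)=p_l$. All these variables are independent, and each is revealed when it is paid. Since $(M+2)\Delta\le n$, each project has range at most 3. The total payment $W$ in period 2 lies in $[-n,0]$.

In stream $A$, period 1 pays nothing and reveals a label $k$ that is uniform on $\{2,\dots,M+1\}$. Period 2 pays $-(k\Delta+b)$ with conditional probability $p_k^n/3$, and zero otherwise.

*The utility premium.* Take $\kappa=0$, $u_1(z)=z$ and

$$u_2(z)=-\sum_{k=2}^{M+1}3p_k^{-n}(-k\Delta-z)^+ .$$

The event $W<-k\Delta$ requires some $\zeta_i>k$, so its probability is at most $2np_{k+1}=2np_k^{2n}$. Consuming the income of $B$ as it arrives therefore yields

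$$U(B)\ge-6n^2\sum_{k=2}^{M+1}p_k^n\ge-1 .$$

For $A+g$, condition on $k$. When the loss occurs, $c_2\le g-k\Delta-b-c_1$. The conditional expected utility is thus at most $c_1-(c_1+b-g)^+\le g-b$. It follows that

$$\pi_U(A,B)\ge b-1.\tag{13}$$

*The rollback in period 2.* Fix $R_1>R_2>0$, and put $s=1/R_2$. For $1\le l\le M+2$ and $2\le k\le M+1$, define

$$y_l=n(2n)^l,\qquad\varphi_l=e^{-y_l}(e^{l\Delta s}-1),\qquad\chi_k=\tfrac13e^{-y_k}(e^{(k\Delta+b)s}-1).$$

Then $\mathbb E[e^{-sX^A}\mid k]=1+\chi_k$. We also have $\mathbb Ee^{-sW}\ge1+\varphi_l$ for every $l$, because $W\le0$ and $W=-l\Delta$ with probability at least $p_l^n=e^{-y_l}$.

For $\alpha\ge\beta>0$,

$$e^{\alpha-\beta}\le\frac{e^\alpha-1}{e^\beta-1}\le\frac\alpha\beta\, e^{\alpha-\beta}.$$

Together with $(k\Delta+b)/((k-1)\Delta)\le3$, this gives

$$\frac{\chi_k}{\varphi_{k-1}}\le e^{(\Delta+b)s-(y_k-y_{k-1})},\qquad\frac{\chi_k}{\varphi_{k+1}}\le e^{(y_{k+1}-y_k)-(\Delta-b)s}.$$

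Hence $1+\chi_k\le\mathbb Ee^{-sW}$ unless $y_k/2<\Delta s<2y_{k+1}$. Since $y_{k+1}=2ny_k$, at most two labels satisfy this condition. For those labels we still have

$$1+\chi_k\le e^{bs}(1+\varphi_k)\le e^{bs}\,\mathbb Ee^{-sW}.$$

Thus the period-1 value of $A$ is always at least $C_{R_2}(W)-b$. It is at least $C_{R_2}(W)$ outside an event of probability at most $q=2/M$.

*The rollback in period 1.* Put $z=1/R_1$. We have $S^B=C_{R_2}(W)-(n/z)\log\cosh z$, and therefore

$$S^B-S^A\le\frac{\log\big(1+q(e^{bz}-1)\big)-n\log\cosh z}{z}.\tag{14}$$

Let $z_0=\log(1/q)/(2b)$, which lies in $(0,1]$.

If $z\le z_0$, the right side of (14) is at most $qbe^{bz}\le b\sqrt q$.

If $z>z_0$, it is at most $b-nz_0/3$. This holds because $(\log\cosh z)/z$ is increasing and $\log\cosh z_0\ge z_0^2/3$. The bound is nonpositive, since

$$n\log(M/2)\ge\tfrac16 n\log n=6b^2 .$$

By Proposition 1, $\pi_\psi(A,B)\le b\sqrt q$. Combining this with (13),

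$$\pi_U(A,B)-\pi_\psi(A,B)\ge b(1-\sqrt q)-1\ge\Delta/7.\qquad■$$
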